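# Single-index quantile regression when the quantile curves meet

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G20, 62C20

*Keywords:* Conditional quantile; Divided differences; Heteroscedasticity; Minimax rate; Ridge function

## Abstract

In one simulation model of Wu, Yu and Yu (2010), the noise vanishes at a value of the index. All conditional quantile curves meet there, and a matrix in their root-$n$ limit theorem is infinite. We ask how well the index vector can then be estimated.

Suppose that the noise scale has exact order $|u-u_0|^a$, where $u$ is the index and $u_0$ is an unknown interior point. The link has Hölder smoothness $s\ge1$ and nonzero slope at $u_0$, and the standardized noise has a bounded conditional density and a moment of order above one. In fixed dimension, with a design density bounded above and below on a known ball, the minimax rate is $n^{-1}$ for $0<a\le1$, $n^{-a}$ for $1\le a\le s$, and $(n^{s+1}\log^{\lfloor s\rfloor-1}n)^{-a/(a+1)}$ for $a>s$. For noiseless data it is $(n^{s+1}\log^{\lfloor s\rfloor-1}n)^{-1}$. One estimator attains all these rates. It uses the smoothness class of the link, but neither $a$ nor $u_0$.

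## 1. Introduction

This paper concerns the model of Wu, Yu and Yu [1], in which the $\tau$th conditional quantile of a response $y$ given $\mathbf x\in\mathbb R^d$ is

$$\theta_\tau(\mathbf x)=g_0(\mathbf x^\top\gamma_0),\qquad \|\gamma_0\|=1, \tag{1}$$

with $g_0$ and $\gamma_0$ unknown. Write $u=\mathbf x^\top\gamma_0$. The root-$n$ limit theorem in [1] requires a matrix $\mathbf C_1$, an average weighted by the conditional density at the quantile, to be finite. Their second simulation example is

$$y=10\sin(0.75u)+\sqrt{1+\sin u}\;Z, \tag{2}$$

with normal covariates and normal $Z$. At $u=-\pi/2$ the noise scale has a simple zero, so all the quantile curves pass through one point. The conditional density is of order $|u+\pi/2|^{-1}$, and $\mathbf C_1$ is infinite. How accurately can $\gamma_0$ be estimated when the quantile curves meet?

Later work on model (1) has treated convergence of the algorithm [2], profile inference [3] and local efficiency [4]. These are root-$n$ theories for regular noise. Faster rates are familiar in parametric models with singularities or thresholds [5,6] and in $L_1$ regression with irregular errors [7]. Linear regression with unknown, very unequal noise levels is studied in [8]. These faster-rate results involve no unknown link. In our problem a link can absorb a small change of direction, even if the data are exact.

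The closest result that we know is that of Kereta, Klock and Naumova [9]. For noiseless data and a strictly monotone link, they estimate the index at rate $n^{-1}$, up to logarithms. Ridge functions have also been recovered from chosen evaluation points [10], which is a different experiment. From exact values at random points, a univariate function of smoothness $s$ can itself be estimated only at rate $n^{-s}$ [11].

We determine the minimax rate when the noise vanishes to order $a$ on an interior level set of the index. Under the assumptions of Section 3, which include a nonzero slope of the link at that level, it is

$$r_n=\begin{cases}n^{-1},&0<a\le1,\\ n^{-a},&1\le a\le s,\\ \big(n^{s+1}\log^{\lfloor s\rfloor-1}n\big)^{-a/(a+1)},&s<a\le\infty.\end{cases} \tag{3}$$

Here $a=\infty$ denotes noiseless data, and $a/(a+1)$ is then read as 1. There are three consequences.

(i) A zero of any positive order, however small, gives rate $1/n$ or better.

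(ii) The unknown link costs nothing in rate for $a\le s$. For $a>s$ the rate is governed by unusually tight clusters of index values. These yield a logarithmic *gain* whose power jumps at integer $s$. For noiseless data and a link with bounded second derivative, the exact rate is $1/(n^3\log n)$, with no global monotonicity required.

(iii) Check loss minimization misses this accuracy. For $s\ge2$ and $a\le s$, it does no better than $\sqrt{r_n}$, apart from a logarithm at $a=1$, even when the link is known.

The proofs adapt several classical ideas. Removing a smooth function by differencing neighbors is used in [12], and the description of smooth interpolants by divided differences is due to Whitney [13]. We also use the bounded overlap of nearest neighbor intervals [14] and integration by parts in the manner of Malliavin calculus [15].

Section 2 defines the estimator, and Section 3 states the results. Examples and conclusions follow in Sections 4 and 5. The Appendix contains the proofs.

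## 2. The model and estimation

### 2.1. The model and band estimation

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(\mathbf x,y)$, with $d\ge2$ fixed. We use only the observations in a known ball. After translation and scaling, this is the closed unit ball $B$. For $\mathbf x\in B$ the model is

$$y=g_0(u)+|u-u_0|^aZ,\qquad u=\mathbf x^\top\gamma_0, \tag{4}$$

where the conditional $\tau$th quantile of $Z$ is zero, so that (1) holds. The law of $Z$ may depend on all of $\mathbf x$. For $a=\infty$, (4) means $y=g_0(u)$. We measure error by

$$\operatorname{dist}(\gamma,\gamma')=\min(\|\gamma-\gamma'\|,\|\gamma+\gamma'\|).$$

For $s\ge1$ and $k=\lceil s\rceil-1$, define the Hölder norm

$$\|g\|_s=\max\Big\{\|g\|_\infty,\dots,\|g^{(k)}\|_\infty,\ \sup_{u\ne u'}\frac{|g^{(k)}(u)-g^{(k)}(u')|}{|u-u'|^{s-k}}\Big\}.$$

Norms of links are taken on $[-1,1]$. We assume that $\|g_0\|_s\le L$, with $s$ and $L$ known.

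The estimator encloses the data in a band with the narrowest possible neck. Let $h(\delta)$ be the bandwidth defined in (6) below. A triple $(\delta,\gamma,v)$, with $\|\gamma\|=1$ and $|v|\le1/2$, is *feasible* if some $g$ with $\|g\|_s\le2L$ satisfies

$$|y_i-g(\mathbf x_i^\top\gamma)|\le\delta\exp\sqrt{\frac{|\mathbf x_i^\top\gamma-v|}{h(\delta)}}\qquad\text{whenever }\mathbf x_i\in B. \tag{5}$$

The procedure is as follows.

**Step 0.** Set $\delta=\delta_*$, where $h(\delta_*)=1$.

**Step 1.** Search for $(\gamma,v)$ such that $(\delta,\gamma,v)$ is feasible.

**Step 2.** If there is none, double $\delta$ and return to Step 1.

**Step 3.** Report the feasible triple found as $(\hat\delta,\hat\gamma,\hat v)$.

The procedure stops because every sufficiently large $\delta$ is feasible. The feasible pairs form a compact set, and any measurable choice may be used. The search in Step 1 is not convex, and we make no claim about its practical cost.

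### 2.2. Selection of bandwidth

Put $m=\lfloor s\rfloor$. Let $G$ be the distribution function of a product of $m$ independent uniform variables on $[0,1]$:

$$G(\varepsilon)=\varepsilon\sum_{j=0}^{m-1}\frac{\log^j(1/\varepsilon)}{j!}\quad(0<\varepsilon\le1),\qquad G(\varepsilon)=1\quad(\varepsilon\ge1).$$

We take

$$h(\delta)=\frac1{nG(n^s\delta)}. \tag{6}$$

The motivation is the following. At a typical observation, the link can be moved by about $n^{-s}$ without changing its values at the other observations. In a tight cluster it can be moved much less. The fraction of observations at which it is fixed to within $\delta$ is of order $G(n^s\delta)$. An interval of length $h(\delta)$ therefore contains about one such observation.

## 3. Large sample properties

### 3.1. The minimax rate

Fix $d\ge2$, $\tau\in(0,1)$, $s\ge1$, $p>1$ and $L\ge4$. Let $\mathcal P_a$ be the class of laws satisfying (4) and the following conditions.

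**Assumptions**

(i) On $B$, the law of $\mathbf x$ has a density between $1/L$ and $L$.

(ii) $\|g_0\|_s\le L$.

(iii) $|u_0|\le1/2$, and $|g_0(u)-g_0(u')|\ge|u-u'|/L$ for $u,u'\in[u_0-1/L,u_0+1/L]$.

(iv) If $a<\infty$, then given $\mathbf x\in B$, the variable $Z$ has $\tau$th quantile zero, a density bounded by $L$, and $E(|Z|^p\mid\mathbf x)\le L$.

**Remark 1.** Neither the design density nor the noise density needs to be continuous. Assumption (iv) bounds the noise scale from both sides. In the noiseless case, $u_0$ is simply a point near which the link is not flat.

**Theorem 1.** *For every $0<a\le\infty$, the estimator of Section 2 satisfies*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_a}P\{\operatorname{dist}(\hat\gamma,\gamma_0)>Mr_n\}=0.$$

*Moreover, $P\{\hat\delta\le\exp(-\log^{2/3}n)\}\to1$ under $\mathcal P_a$. This probability tends to 0 if Assumption* (i) *holds and the conditional density of $y$ given $\mathbf x\in B$ is bounded by $L$.*

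**Proof.** See Appendix. □

The last assertion allows one to detect regular noise and return to a root-$n$ method in that case.

**Theorem 2.** *Let $L$ be sufficiently large, depending on $d,\tau,p$. For every $0<a\le\infty$ there is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde\gamma}\sup_{P\in\mathcal P_a}P\{\operatorname{dist}(\tilde\gamma,\gamma_0)\ge cr_n\}\ge\tfrac13,$$

*where the infimum is over all estimators. This remains true if it is known that $\mathbf x$ is uniform on $B$, $u_0=0$, and $Z$ is normal with unit variance and independent of $\mathbf x$. For $a\le s$, it remains true with the known link $g_0(u)=u$.*

**Proof.** See Appendix. □

### 3.2. Check loss minimization

Let $\rho_\tau(t)=|t|+(2\tau-1)t$, as in [1]. To separate the effect of the loss from that of smoothing, we supply the true link. Put

$$b_n=\begin{cases}n^{-1/2},&a<1,\\ n^{-1/2}/\log n,&a=1,\\ n^{-a/2},&a>1.\end{cases}$$

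**Theorem 3.** *Let $s\ge2$, $0<a<\infty$ and $P\in\mathcal P_a$. Let $\check\gamma$ be any local minimizer, on the unit sphere, of*

$$\sum_{\mathbf x_i\in B}\rho_\tau\big(y_i-g_0(\mathbf x_i^\top\gamma)\big).$$

*Then*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\{\|\check\gamma-\gamma_0\|\le\eta b_n\}=0.$$

**Proof.** See Appendix. □

**Remark 2.** The rates $b_n$ are of the kind found for linear models in [7]. The check loss gives every residual sign the same weight, so the few very accurate observations must compete with the fluctuation of all the others. Theorem 3 concerns the known-link criterion, not the alternating algorithm of [1].

## 4. Examples

### 4.1. The location-scale example

In (2) we have

$$\sqrt{1+\sin u}=\sqrt2\,\big|\sin\{(u+\pi/2)/2\}\big|.$$

On $[-\pi,\pi]$ this lies between two positive multiples of $|u+\pi/2|$. The median link has slope $7.5\cos(3\pi/8)\ne0$ at $-\pi/2$. After division of $\mathbf x$ by $\pi$, the assumptions hold for some $L$, with $\tau=1/2$, $s=2$, $a=1$ and $u_0=-1/2$. The direction, which is common to all quantile levels, can thus be estimated with error $O_p(1/n)$.

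The meeting point lies $2\pi$ standard deviations from the center of the design in [1]. The constant is therefore enormous, and the simulation reported there with $n=400$ is unaffected.

### 4.2. Noise that is a power of the signal

Let $y=g_0(u)+|g_0(u)|^aZ$, with the design and $Z$ as in Assumptions (i) and (iv). Suppose that $g_0$ has a bounded second derivative and exactly one zero in $[-1,1]$, which is simple and lies in $[-1/2,1/2]$. Then the law belongs to $\mathcal P_a$ with $s=2$, for some $L$. Table 1 lists the rates for these classes.

**Table 1.** Rates for $s=2$.

| $a$ | Minimax rate | Lower bound for the known-link check loss |
|---|---|---|
| $1/2$ | $n^{-1}$ | $n^{-1/2}$ |
| $1$ | $n^{-1}$ | $n^{-1/2}/\log n$ |
| $2$ | $n^{-2}$ | $n^{-1}$ |
| $3$ | $(n^3\log n)^{-3/4}$ | $n^{-3/2}$ |
| No noise | $(n^3\log n)^{-1}$ | Not applicable |

## 5. Conclusions

We have found the minimax rate for the index vector, including its logarithmic factor, when the noise has a zero of power type at an interior point where the link is not flat. A band estimator attains this rate without knowing the position or order of the zero, and it is also rate optimal for exact data. We have not treated unknown link smoothness, limiting distributions, or noise that vanishes on a set other than a level set of the index.

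## Appendix

Throughout, $n$ is large. The constants $c,C>0$ may change from line to line and depend only on the fixed parameters. The function $G$ is concave, $G(0)=0$, and $G(\varepsilon)\asymp\varepsilon\{1+\log(1/\varepsilon)\}^{m-1}$ on $(0,1]$. Hence, for $\lambda\ge1$,

$$G(\lambda\varepsilon)\le\lambda G(\varepsilon),\qquad\text{and}\qquad G(\lambda\varepsilon)\ge c\lambda^{1/2}G(\varepsilon)\ \text{ if }\lambda\varepsilon\le1. \tag{7}$$

For $a<\infty$, let $\delta_n$ be the unique solution of

$$\delta_n=h(\delta_n)^a. \tag{8}$$

For $a=\infty$, put $\delta_n=\delta_*$. In all cases $\delta_n\ge\delta_*\ge n^{-s-2}$. Direct substitution gives $\delta_n=n^{-a}$ for $a\le s$, and $\delta_n\asymp r_n$ for $a>s$.

### A.1. Proof of Theorem 1

We first prove two lemmas. The first measures how freely a smooth function can be changed at a single observation.

Given real numbers $\zeta_1,\dots,\zeta_N$, let $q_{il}$ be the smaller of 1 and the distance from $\zeta_i$ to its $l$th nearest neighbor. Set $q_{il}=1$ if there is no such neighbor. For a fixed $\beta\in[0,1)$, put

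$$\varepsilon_i=q_{i1}\cdots q_{im}\,q_{i,m+1}^{\beta}.$$

Write $H^t$ for the $L^2$ Sobolev space on $\mathbb R$.

**Lemma 1.** (a) *For each $i$ with $\varepsilon_i>0$ there is a smooth compactly supported $\varphi_i$, with $\varphi_i(\zeta_i)=1$ and $\varphi_i(\zeta_j)=0$ for $j\ne i$. These functions satisfy, for all real $c_i$,*

$$\Big\|\sum c_i\varphi_i\Big\|_{m+\beta}\le C\max_i\frac{|c_i|}{\varepsilon_i},\qquad \Big\|\sum c_i\varphi_i\Big\|^2_{H^{m+\beta+1/2}}\le C\sum_i\frac{c_i^2}{\varepsilon_i^2}.$$

(b) *Let the points be $n\mathbf x_j^\top\gamma$, for $\mathbf x_j\in B$ and a fixed unit vector $\gamma$. Under Assumption* (i), *given $(\mathbf x_i,y_i)$ with $\mathbf x_i\in B$, the probability that $\varepsilon_i\le\varepsilon$ is at most $CG(\varepsilon)$.*

**Proof.** (a) Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Put $\varrho_i=q_{i,m+1}$ and

$$\varphi_i(\zeta)=\chi\Big(\frac{\zeta-\zeta_i}{\varrho_i}\Big)\prod_{j\ne i:\ |\zeta_j-\zeta_i|<\varrho_i}\frac{\zeta-\zeta_j}{\zeta_i-\zeta_j}.$$

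This function has the required values, and the product has at most $m$ factors. Thus

$$\varphi_i(\zeta)=\Big(\prod_{l\le m}\frac{\varrho_i}{q_{il}}\Big)\Phi_i\Big(\frac{\zeta-\zeta_i}{\varrho_i}\Big),$$

where $\Phi_i$ is supported in $(-1,1)$ and its derivatives of each order are bounded uniformly in $i$. By scaling, both norms of $\varphi_i$ are at most $C\varrho_i^{-m-\beta}\prod_{l\le m}(\varrho_i/q_{il})=C/\varepsilon_i$.

Each $\zeta$ lies in at most $2(m+1)$ of the intervals $(\zeta_i-\varrho_i,\zeta_i+\varrho_i)$. Indeed, among those containing $\zeta$ with center at most $\zeta$, the one with the leftmost center contains all the other centers. There are therefore at most $m+1$ of them, and the same holds on the right.

Consequently, in any derivative of $\sum c_i\varphi_i$ at one point, or its difference at two points, at most $4(m+1)$ terms are nonzero. This proves the Hölder bound. The Sobolev bound follows by applying the Cauchy–Schwarz inequality inside the integrals defining the equivalent Sobolev–Slobodeckij norm.

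(b) We may assume $\varepsilon<1$. For $j\ne i$, the distance $|\zeta_j-\zeta_i|$, restricted to $\mathbf x_j\in B$, has density at most $C/n$. Suppose that exactly $k\ge1$ of $q_{i1},\dots,q_{i,m+1}$ are below 1, and take a union bound over the at most $n^k$ ordered choices of these neighbors. For $k\le m$ the contribution is at most $CG(\varepsilon)$. For $k=m+1$ it is at most

$$C\int_0^1G(\varepsilon t^{-\beta})\,dt\le\frac{CG(\varepsilon)}{1-\beta},$$

by (7). □

Extend the sample to an infinite independent sequence, and let $N$ be an independent Poisson variable with mean $n/2$. Call the first $N$ observations the *Poisson sample*. With probability tending to one it is contained in the actual sample.

**Lemma 2.** *Let Assumption* (i) *hold. Fix a unit vector $\gamma$, an interval $J\subset[-3/4,3/4]$ with $|J|\ge2/n$, and $S>0$. Suppose that*

$$P(|y-b|>S\mid\mathbf x\in B,\ \mathbf x^\top\gamma=z)\ge c_0\qquad(b\in\mathbb R,\ z\in J). \tag{9}$$

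*There are $c_1,c>0$, with $c$ depending also on $c_0$, for which the following event has probability at most $\exp\{-cn|J|G(n^sS)\}$: some $g$ with $\|g\|_s\le2L$ satisfies $|y_i-g(\mathbf x_i^\top\gamma)|\le c_1S$ at all points of the Poisson sample with $\mathbf x_i\in B$ and $\mathbf x_i^\top\gamma\in J$.*

**Proof.** The index values of the points in $B$ form a Poisson process whose intensity on $J$ lies between $cn$ and $Cn$. Place $\lfloor n|J|\rfloor$ disjoint cells of length $1/n$ in $J$. Let $\varepsilon=\min(1,c_1n^sS)$, where $c_1\le1$ will be chosen below.

Call a cell *rigid* if it contains exactly $m+2$ index values $z_0<\dots<z_{m+1}$, with $z_0$ in its first quarter and $z_{m+1}$ in its last quarter, and if $t_l=n(z_l-z_0)$ satisfy

$$2t_l\le t_{l+1}\quad(1\le l<m),\qquad t_m\le\tfrac14,\qquad t_1\cdots t_m\le\varepsilon. \tag{10}$$

The set (10) has volume at least $cG(\varepsilon)$. This is clear if $m=1$ or $\varepsilon$ is bounded away from zero. Otherwise, let $t_2,\dots,t_m$ range over $[\varepsilon^{1/(2m)},1/4]$, subject to the doubling constraints. Every $t_1\le\varepsilon/(t_2\cdots t_m)$ is then allowed, since this bound is at most $\varepsilon^{1/2}\le t_2/2$. The volume is thus at least

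$$\varepsilon\int\prod_{l=2}^m\frac{dt_l}{t_l}\ge c\,\varepsilon\log^{m-1}(1/\varepsilon).$$

By (7), a cell is rigid with probability at least $cG(n^sS)$.

In a rigid cell, label the responses $y_0,\dots,y_{m+1}$. Form the difference of $m$th divided differences

$$\Delta y=y[z_0,\dots,z_m]-y[z_1,\dots,z_{m+1}].$$

The coefficient of $y_0$ has modulus $A=n^m/(t_1\cdots t_m)$. Every other coefficient has modulus at most $CA$. To see this, note that $|t_l-t_j|\ge t_j/2$ for distinct $1\le j,l\le m$, and that $t_{m+1}-t_j\ge1/4\ge t_j$.

If $\|g\|_s\le2L$, then $|\Delta g|\le4Ln^{m-s}$. For integer $s$, each of the two divided differences is bounded by $2L$. For other $s$, each equals $g^{(m)}/m!$ at a point of the cell, and the Hölder condition applies.

A function $g$ as in the statement would therefore force

$$|\Delta y|/A\le C(c_1S+n^{-s}\varepsilon)\le S,$$

if $c_1$ is small enough. Given the index values and the other responses, (9) shows that this inequality fails with probability at least $c_0$. The cells are independent, which proves the lemma. □

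We now prove the theorem, first for $a<\infty$.

**The true direction is feasible.** Fix $\lambda\ge2$, and choose the grid value $\delta\in(\lambda\delta_n/2,\lambda\delta_n]$. Write $h=h(\delta)$. Since $h(\cdot)$ is nonincreasing, (8) gives $h^a\le\delta_n\le2\delta/\lambda$.

For $\mathbf x_i\in B$, put $u_i=\mathbf x_i^\top\gamma_0$ and $e_i=y_i-g_0(u_i)$. Let $O$ be the set of $i$ with $|e_i|>\delta\exp\sqrt{|u_i-u_0|/h}$. Apply Lemma 1 with $\zeta_i=nu_i$ and $\beta=s-m$, and set

$$g(u)=g_0(u)+\sum_{i\in O}e_i\varphi_i(nu).$$

This function satisfies (5) at $(\delta,\gamma_0,u_0)$. Its norm is at most $2L$ unless $\varepsilon_i<Cn^s|e_i|$ for some $i\in O$. By Lemma 1(b), (7) and Assumption (iv), the probability of this exception is at most

$$\begin{aligned}
CnG(n^s\delta)\,E\Big[\frac{|e_1|}{\delta}1\{1\in O\}\Big]
&\le\frac Ch\int_{\mathbb R}\Big(\frac{|t|^a}{\delta}\Big)^pe^{-(p-1)\sqrt{|t|/h}}\,dt\\
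&\le C(h^a/\delta)^p.
\end{aligned}$$

Therefore

$$P(\hat\delta>\lambda\delta_n)\le C\lambda^{-p}. \tag{11}$$

**The responses are spread out along a wrong hyperplane.** Feasibility is unchanged when $(\gamma,v)$ is replaced by $(-\gamma,-v)$, so we consider only $\gamma^\top\gamma_0\ge0$. Write

$$\gamma_0=\gamma\cos\vartheta+\nu\sin\vartheta,\qquad 0\le\vartheta\le\pi/2,$$

where $\nu$ is a unit vector orthogonal to $\gamma$. Then $\sin\vartheta\asymp\|\gamma-\gamma_0\|$. With $z=\mathbf x^\top\gamma$ and $t=\mathbf x^\top\nu$, we have $u=z\cos\vartheta+t\sin\vartheta$.

Let $P_z$ denote probability given $z$ and $\mathbf x\in B$, for $|z|\le3/4$. By Assumption (i), the density of $t$ under $P_z$ is at least $c$ wherever $z^2+t^2\le13/16$. We claim that, for every real $b$,

$$P_z\{|y-b|>c(|z-u_0|+\sin\vartheta)^a\}\ge c \tag{12}$$

whenever $z\ne u_0$, and that

$$P_z\{|y-b|>c\sin\vartheta\}\ge c\qquad\text{if }\vartheta>0\text{ and }|z-u_0\cos\vartheta|\le\frac1{2L}. \tag{13}$$

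For (12), take $|t|\in[1/4,1/2]$, with the sign of $z\cos\vartheta-u_0$. This event has probability at least $c$, and on it

$$|u-u_0|\ge|z\cos\vartheta-u_0|+\tfrac14\sin\vartheta\ge\tfrac18(|z-u_0|+\sin\vartheta).$$

Given $\mathbf x$, the density of $y$ is at most $L|u-u_0|^{-a}$, and (12) follows.

For (13), take $|t-u_0\sin\vartheta|\le1/(2L)$. On this interval, $|u-u_0|\le1/L$ and $z^2+t^2\le9/16$. By Assumption (iii), the subset on which $|g_0(u)-b|\le\sin\vartheta/(4L^2)$ has diameter at most $1/(2L)$. Its complement in the interval thus has probability at least $c$. Given $\mathbf x$ in that complement, the quantile condition puts $y$ weakly on the side of $g_0(u)$ away from $b$, with probability at least $\min(\tau,1-\tau)$. This proves (13), and the argument also applies when $a=\infty$.

**Exclusion of one candidate.** For a fixed triple $(\delta,\gamma,v)$ with $\delta\ge\delta_*$, put $h=h(\delta)\in[1/n,1]$ and

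$$D=\|\gamma-\gamma_0\|+|v-u_0|+h,\qquad R=\frac{\max(D^a,\|\gamma-\gamma_0\|)}{\delta}.$$

Call the triple *nearly feasible* if (5) can be satisfied on the Poisson sample after its right side is multiplied by $C_2=e^{\sqrt2}+2L$. We show that, for $R$ above a constant,

$$P\{(\delta,\gamma,v)\text{ is nearly feasible}\}\le e^{-c\log^2R}. \tag{14}$$

Let $K=\frac14\log^2R$ and $\ell=\min\{Kh,1/(4L)\}$. Take $J=[v+\ell/2,v+\ell]$ if $v\ge u_0$, and $J=[v-\ell,v-\ell/2]$ otherwise. Then $J\subset[-3/4,3/4]$ and $|J|\ge2/n$.

On $J$ we have $|z-u_0|+\sin\vartheta\ge cD$, so (12) gives (9) with $S=cD^a$. If $D\ge1/(4L)$, then $R\delta\le CD^a$. If $D<1/(4L)$, then $|z-u_0\cos\vartheta|\le\ell+D\le1/(2L)$ on $J$, so (13) applies as well. In both cases (9) holds with $S=cR\delta$.

Near feasibility bounds the residuals over $J$ by $C_2\delta e^{\sqrt K}=C_2\delta\sqrt R$. This is at most $c_1S$ for large $R$, so Lemma 2 applies. It remains to bound its exponent. If $\ell=Kh$, then $S\ge\delta$ and (6) give

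$$n|J|G(n^sS)\ge K/2.$$

Otherwise $|J|=1/(8L)$. Since $nG(n^s\delta)\ge1$, (7) gives

$$n|J|G(n^sS)\ge c\min(n,R^{1/2})\ge c\log^2R,$$

where we used $R\le Cn^{s+2}$. This proves (14).

**Exclusion of all distant candidates.** Consider triples with $\delta\le\lambda\delta_n$ on the grid and $2^j\le R<2^{j+1}$. If $\delta\le\delta_n$, then $\delta_n\le h(\delta)^a\le2^{j+1}\delta$. Hence at most $C(j+\log\lambda)$ values of $\delta$ occur. For each of them,

$$\|\gamma-\gamma_0\|\le2^{j+1}\delta,\qquad D\le(2^{j+1}\delta)^{1/a}\le2^{(j+1)/a}\lambda^{1+1/a}h(\delta).$$

The last inequality uses (8) and $h(\delta)\ge h(\delta_n)/\lambda$, which follows from (7).

For this $\delta$, the set of such pairs $(\gamma,v)$ therefore contains a deterministic net of at most $C_\lambda2^{Cj}$ points, with mesh $\min\{\delta,h(\delta)\}$ in $\gamma$ and $h(\delta)$ in $v$. Moving to a nearby net point changes $g(\mathbf x_i^\top\gamma)$ by at most $2L\delta$, and changes $|\mathbf x_i^\top\gamma-v|$ by at most $2h(\delta)$. On the event $N\le n$, a feasible triple thus produces a nearly feasible net point.

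By (14), the probability that some feasible triple has $\delta\le\lambda\delta_n$ and $R\ge2^{j_0}$ is at most

$$P(N>n)+C_\lambda\sum_{j\ge j_0}2^{Cj}e^{-cj^2}.$$

Choose $\lambda$ large in (11), and then choose $j_0$ large. Outside an event of arbitrarily small probability, uniformly over $\mathcal P_a$, we obtain

$$\operatorname{dist}(\hat\gamma,\gamma_0)\le\min\{2^{j_0}\lambda\delta_n,\ (2^{j_0}\lambda\delta_n)^{1/a}\}.$$

The second bound is of order $r_n$ for $a\le1$, and the first is of order $r_n$ for $a\ge1$.

**Noiseless data.** Here $g_0$ fits exactly, so $\hat\delta=\delta_*$. Since $h(\delta_*)=1$, the right side of (5) is at most $C\delta_*$ throughout $B$. Put $R=\|\gamma-\gamma_0\|/\delta_*$ and $J=\{z:|z-u_0\cos\vartheta|\le1/(2L)\}$. By (13), Lemma 2 and the second exponent bound above, (14) again holds. The directions with $2^j\le R<2^{j+1}$ have a $\delta_*$-net of size at most $C2^{jd}$. The same union bound gives $\operatorname{dist}(\hat\gamma,\gamma_0)=O_p(\delta_*)$ uniformly.

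**The last assertion.** Under $\mathcal P_a$ we have $\hat\delta=O_p(\delta_n)$, and $\delta_n$ is polynomially small.

If instead the conditional density of $y$ is bounded by $L$, then (9) holds everywhere with $S=1/(4L)$. The proof of (14) applies with $R=1/\delta$ and $J=[v+\ell/2,v+\ell]$. All triples with $\delta_*\le\delta\le\exp(-\log^{2/3}n)$ on the grid are covered by $n^C$ net points. The probability that any of them is feasible is at most

$$P(N>n)+n^C\exp(-c\log^{4/3}n)\to0.\qquad\square$$

### A.2. Proof of Theorem 2

For $a>s$ we may replace $r_n$ by $\delta_n$, since they have the same order. Let $\mathbf x$ be uniform on $B$ and let $u_0=0$. Let $Z$ be independent of $\mathbf x$ and normal, with unit variance and $\tau$th quantile zero. Consider the directions

$$\gamma(t)=(\cos t,\sin t,0,\dots,0)^\top,\qquad0\le t\le t_*=\eta r_n,$$

and put $u_i(t)=\mathbf x_i^\top\gamma(t)$. We show that the effect of this rotation on each observation can be absorbed either by the noise or by a random link.

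**The random link.** Choose $s'\in(s,m+1)$. Let $\Psi_{jk}$, $j\ge0$, be an orthonormal basis of compactly supported $C^{m+2}$ wavelets, with the scaling functions included in level zero. We use the standard inequality [16]

$$\sum_{j,k}2^{j(2s'+1)}\langle f,\Psi_{jk}\rangle^2\le C\|f\|^2_{H^{s'+1/2}}. \tag{15}$$

Let $\xi_{jk}$ be independent, with density proportional to $(1-\xi^2)^2$ on $[-1,1]$. This density has finite Fisher information. Define

$$W=\sum_{j,k}2^{-j(s'+1/2)}\xi_{jk}\Psi_{jk},\qquad g(u)=u+\kappa n^{-s}W(nu).$$

Level $j$ of $W$ has Hölder norm at most $C2^{-j(s'-s)}$. Thus $\|W\|_s\le C$, and $W$ is continuously differentiable. For a small constant $\kappa>0$, every realization satisfies $\|g\|_s\le3/2$ and $g'\ge1/2$. All the resulting laws belong to $\mathcal P_a$. When $a\le s$, we take $\kappa=0$.

**A typical design.** Let $\varepsilon_i$ be as in Lemma 1, for the points $nu_i(0)$ and $\beta=s'-m$. Put $\bar a=\max(a,1)$ and

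$$T_i=\begin{cases}|u_i(0)|^{\bar a},&a\le s,\\ \max\{|u_i(0)|^a,\ n^{-s}\varepsilon_i\},&s<a<\infty,\\ n^{-s}\varepsilon_i,&a=\infty.\end{cases}$$

Let $I$ be empty if $a\le s$, and let $I=\{i:T_i=n^{-s}\varepsilon_i\}$ otherwise.

By Lemma 1(b) and (6)–(8), for every $\lambda>0$ the quantity $nP(T_i\le\lambda r_n)$ is bounded in the three cases by

$$C\lambda^{1/\bar a},\qquad C\lambda^{1/a}\max(1,\lambda),\qquad C\max(\lambda^{1/2},\lambda),$$

respectively. In the second case $a>1$. Each bound is therefore at most $C\max(\lambda^\omega,\lambda^{2-\omega})$ for some $\omega\in(0,1)$. For $\lambda_0<1$, it follows that $P(\min_iT_i\le\lambda_0r_n)\le C\lambda_0^\omega$ and

$$E\sum_i(r_n/T_i)^2\,1\{T_i>\lambda_0r_n\}\le C\int_{\lambda_0}^\infty\lambda^{-3}\max(\lambda^\omega,\lambda^{2-\omega})\,d\lambda<\infty.$$

Hence there is $M$, independent of $n$, such that

$$\sum_iT_i^{-2}\le M^2r_n^{-2} \tag{16}$$

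with probability at least $5/6$.

Fix a design satisfying (16), and take $\eta\le1/(4M)$. Then $T_i\ge4t_*$ for every $i$, while each $u_i(t)$ moves by at most $t_*$. For $i\notin I$ we have $|u_i(0)|\ge T_i$. For $i\in I$, the distance from $u_i(0)$ to any other index value is at least $\varepsilon_i/n\ge T_i$. Writing $\varepsilon_i(t)$ for the quantity computed from the points $nu_j(t)$, we get, throughout $[0,t_*]$,

$$|u_i(t)|^{\bar a}\ge cT_i\quad(i\notin I),\qquad n^{-s}\varepsilon_i(t)\ge cT_i\quad(i\in I). \tag{17}$$

**Absorbing the rotation.** Collect the variables $\xi_{jk}$ and $Z_i-EZ_i$ in one sequence $\xi=(\xi_\alpha)$ of independent centered variables. The responses are

$$y_i(t,\xi)=g(u_i(t))+|u_i(t)|^aZ_i,$$

with the last term omitted if $a=\infty$. They are continuously differentiable in $t$, because $u_i(t)\ne0$ for $i\notin I$, and $a>1$ whenever $I$ is nonempty. The derivative $v_i=\partial_ty_i$ is affine in $\xi$. It satisfies $Ev_i^2\le C$ for $i\in I$, and $Ev_i^2\le C(1+|u_i(t)|^{2a-2})$ for $i\notin I$.

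For fixed $t$, take $\varphi_i$, $i\in I$, from Lemma 1 for the points $nu_j(t)$. Define a vector field $V(\xi)$ as follows. Its component in the $Z_i$ coordinate is $v_i/|u_i(t)|^a$ for $i\notin I$, and zero for $i\in I$. Its component in the $\xi_{jk}$ coordinate is

$$\kappa^{-1}n^s2^{j(s'+1/2)}\Big\langle\sum_{i\in I}v_i\varphi_i,\Psi_{jk}\Big\rangle,$$

or zero if $I$ is empty.

The wavelet expansion of $\sum_{i\in I}v_i\varphi_i$ converges uniformly, by (15). The interpolation property of the $\varphi_i$ therefore gives

$$\sum_\alpha V_\alpha\,\partial_\alpha y_i=\partial_ty_i\qquad(1\le i\le n). \tag{18}$$

By Lemma 1(a) and (15)–(17),

$$E\|V\|_{\ell^2}^2\le C\sum_iT_i^{-2}\le CM^2r_n^{-2}. \tag{19}$$

**Integration by parts.** Write $V_\alpha=b_\alpha+\sum_{\alpha'}A_{\alpha\alpha'}\xi_{\alpha'}$. Let $\sigma_\alpha$ be the logarithmic derivative of the density of $\xi_\alpha$, evaluated at $\xi_\alpha$. The variables $\sigma_\alpha$ and $\xi_\alpha\sigma_\alpha+1$ are centered and have bounded variances. For a finite set $F$ of coordinates, put

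$$\begin{aligned}
Q_F&=\sum_{\alpha\in F}(V_\alpha\sigma_\alpha+\partial_\alpha V_\alpha)\\
&=\sum_{\alpha\in F}b_\alpha\sigma_\alpha+\sum_{\alpha\in F}A_{\alpha\alpha}(\xi_\alpha\sigma_\alpha+1)+\sum_{\alpha\in F,\ \alpha'\ne\alpha}A_{\alpha\alpha'}\xi_{\alpha'}\sigma_\alpha.
\end{aligned}$$

Within each of the first two sums the terms are orthogonal. In the third, two terms are orthogonal unless they involve the same unordered pair of coordinates. Since the variances of the $\xi_\alpha$ are bounded below,

$$EQ_F^2\le C\Big(\sum b_\alpha^2+\sum A_{\alpha\alpha'}^2\Big)\le CE\|V\|_{\ell^2}^2.$$

Let $f\in C_c^\infty(\mathbb R^n)$ with $|f|\le1$. By (18) and integration by parts in each coordinate,

$$\frac d{dt}Ef(y(t,\xi))=\lim_F\sum_{\alpha\in F}E[V_\alpha\,\partial_\alpha(f\circ y)]=-\lim_FE[f(y)Q_F].$$

The limit is along increasing finite sets that exhaust the coordinates. It is justified by (19) and the fact that each $\nabla_\xi y_i$ is a deterministic element of $\ell^2$. The derivative is thus bounded in modulus by $CM/r_n$.

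Integrating over $[0,t_*]$, we find that the conditional laws of the responses at the two endpoints are within $CM\eta$ in total variation. Choose $\eta$ so that this is at most $1/6$. Allowing for designs that violate (16), the two mixture laws of the whole sample are within $1/3$.

The two directions are at distance at least $t_*/2$. Every estimator therefore has error at least $t_*/4$ with probability at least $(1-1/3)/2=1/3$ under one of the mixtures. The supremum over $\mathcal P_a$ is at least this large. □

### A.3. Proof of Theorem 3

All sums are over $\mathbf x_i\in B$. Put $e_i=y_i-g_0(\mathbf x_i^\top\gamma_0)$, $\psi_i=\tau-1\{e_i<0\}$, and

$$U(\gamma)=\sum_i\psi_i\,g_0'(\mathbf x_i^\top\gamma)(\mathbf I-\gamma\gamma^\top)\mathbf x_i.$$

The summands at $\gamma_0$ are bounded and centered. By Assumptions (i) and (iii), $U(\gamma_0)/\sqrt n$ converges to a normal vector with nonzero covariance. In particular, the limit has no atom at zero.

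Suppose that $\|\check\gamma-\gamma_0\|\le\eta b_n$, and let $Q$ be the number of $i$ with $|e_i|\le L\eta b_n$. Every other residual at $\check\gamma$ is nonzero and has the sign of $e_i$. The one-sided derivatives of the criterion along the sphere are nonnegative at $\check\gamma$, so $\|U(\check\gamma)\|\le CQ$. Since $g_0'$ is Lipschitz and $b_n\le n^{-1/2}$,

$$\|U(\gamma_0)\|\le CQ+C\eta\sqrt n. \tag{20}$$

By Assumptions (i) and (iv), for fixed $\eta\le1$ and all large $n$,

$$EQ\le Cn\int_0^{3/2}\min(1,C\eta b_nt^{-a})\,dt\le C\eta^{1/\max(a,1)}\sqrt n.$$

Markov's inequality and the normal limit now show that the limit superior of the probability of (20) tends to zero as $\eta\downarrow0$. □
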